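# Who Checks the Checker? The Price of an Uncertain Reference in Crowdsourced Self-correction

Claude

*Autonomous unpublished manuscript*

## Abstract

In crowdsourced self-correction, a worker answers binary questions and may then adopt the answers of a noisy reference. Shah and Zhou (2016) gave a mechanism that induces her to copy exactly when her confidence in the reference exceeds a threshold, and that satisfies a "no-free-lunch" axiom. It requires beliefs that are independent across questions, which rules out any doubt about how accurate the reference is.

We determine how far this guarantee extends to Bayesian workers who have such doubt. Suppose the reference's accuracy is uncertain over a range of $\Delta$ in log-odds. We keep the exact threshold for workers with independent beliefs, and give the others a log-odds tolerance $\eta<\Delta$. The axiom then becomes unattainable once the number $G$ of gold standard questions is large. Among mechanisms that never penalize a successful correction, and that pay at least $\sigma$ for correcting a worker's only mistake, the smallest possible free lunch is

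$$\Theta(\sigma G^{1-K}),\qquad\text{where}\quad \tanh\frac{K\Delta}{4}\,\tanh\frac{\Delta}{4}=\tanh\frac{\eta}{4}.$$

An explicit power-law mixture of multiplicative mechanisms attains this rate for every positive first-stage margin.

## 1. Introduction

Many errors in crowdsourced labels are slips that the worker would repair if prompted. Shah and Zhou (2016) proposed to prompt her by showing where she disagrees with a reference, such as the output of a classifier. She should adopt the reference answer only when she is sufficiently confident in it, and work that is entirely wrong or copied should essentially go unpaid. They showed that a product of per-question scores meets both goals, and that it is the only solution when the first-stage margin is as small as possible.

Now consider a student who checks her homework against a friend's. One disagreement makes her doubt her answer. Ten disagreements, several on problems she found easy, make her doubt her friend. A crowd worker is in the same position. One source supplies all the reference answers, so each comparison tells her something about every other question. Even if her beliefs about the correct answers start out independent, the second stage makes them dependent.

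This matters under a multiplicative payment. Her decision on one question affects her pay only when her other answers are right, so she should decide as if they were. That supposition changes her estimate of the reference's accuracy, and with it the confidence at which she copies. The more steeply a mechanism punishes mistakes, the larger the shift.

**Contributions of the paper.** We find the exact exponent in this trade-off for Bayesian workers. Throughout, mechanisms must keep the exact copying threshold for independent beliefs, and must come within $\eta$ of it when the reference is uncertain over a range $\Delta>\eta$.

1. We show that the no-free-lunch axiom can hold only for a bounded number of gold standard questions (Theorem 1).
2. For mechanisms that never penalize a successful correction and reward a lone correction by $\sigma$, we prove that the free lunch is $\Omega(\sigma G^{1-K})$ (Theorem 2). This holds even when the reference has one of just two accuracies, both known to the designer.
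3. We construct a mechanism that matches the bound (Theorem 3). Within this class, a reward that is a fixed fraction of the budget is compatible with a vanishing free lunch exactly when $\eta>2\log\cosh(\Delta/2)$.
4. For the same class, we show that a worker who submits a sufficiently accurate reference as her own work earns $\Omega(\sigma G^{-K})$ (Theorem 4). Under Shah and Zhou's mechanism her pay is exponentially small.

**Related literature.** The closest work is Shah and Zhou (2016), whose interface and axiom we use. Kobayashi et al. (2018) evaluated that interface with real workers. Multiplicative mechanisms also arise for skipping (Shah & Zhou, 2015), approval voting (Shah et al., 2015) and hints (Han et al., 2018). Frongillo and Kash (2021) rederive the result for skipping by convex analysis. These works do not treat a worker who learns about a reference across questions.

It is known that nonlinear rewards can distort choices under dependent beliefs. Pęski and Stewart (2025) exhibit this for multiple-choice tests, and characterize the follow-up questions that avoid distortion when beliefs are unrestricted. Azrieli et al. (2018) give a related justification for paying on one random task. Those results concern exact incentives on large domains. We allow only a bounded amount of dependence and ask how much nonlinearity survives. To our knowledge, no such rate was known. Dynamic elicitation (Chambers & Lambert, 2021; Li & Libgober, 2023) allows much richer reports than "retain" or "copy".

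We borrow three tools. Lemma 1 adapts the indifference identity of Shah and Zhou (2016, Lemma 2). Lemma 4 is a special case of Cohen and Fausti's (2023, Theorem 2.6) sharpening of Birkhoff's (1957) contraction theorem. Averaging product payoffs over a parameter is a familiar device in sequential testing and portfolio selection (Robbins, 1970; Cover, 1991).

## 2. Problem formulation

### 2.1. The task interface

The worker answers $N$ questions, each with options A and B. She then sees where she differs from the reference, and on each such question she either retains her answer or copies.

Each question receives an evaluation in $\mathcal E=\{\pm M,\pm R,\pm C\}$. The letter says whether she matched, retained or copied. The sign says whether her final answer is correct. A uniformly random set $J$ of $G$ questions, hidden from her, forms the gold standard. A mechanism is a function $f:\mathcal E^G\to[0,\mu]$ with maximum $\mu$, applied to the evaluations on $J$ in order.

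The mismatches reveal the whole reference vector. A *strategy* therefore consists of first-stage answers and, for each reference vector, a *plan* saying which mismatched answers to copy.

### 2.2. Beliefs of the worker

Let $\theta_i$ and $s_i$ be the correct answer and the reference answer to question $i$. The worker has a joint distribution over these variables and maximizes her expected pay under it.

**Definition 1.** A belief has *spread at most $\Delta$* if there is a latent state $\omega$, taking finitely many values, such that:

- given $\omega$, the pairs $(\theta_i,s_i)$ are independent, with laws $P_{i,\omega}$;
- $p_i=\Pr(\theta_i=A\mid\omega)$ does not depend on $\omega$;
- for all $i,\omega,\omega'$ and $s\in\{A,B\}$,

$$P_{i,\omega}(A,s)\,P_{i,\omega'}(B,s)\le e^{\Delta}\,P_{i,\omega'}(A,s)\,P_{i,\omega}(B,s).\tag{1}$$

The belief is *independent* if $\omega$ takes a single value.

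Condition (1) says that the state moves the posterior log-odds of any answer by at most $\Delta$. The basic example is the one-coin version of the model of Dawid and Skene (1979). The reference is right on each question independently with an unknown probability $r$, and $\log\frac{r}{1-r}$ lies in an interval of length $\Delta$.

### 2.3. Requirements

Fix a threshold $T\in[\frac12,1)$, a margin $\xi\in(0,\frac12)$, and numbers $0\le\eta<\Delta$. Write $\tau=T/(1-T)$. Let $\Omega_i$ be the worker's posterior odds that the reference is right on question $i$, given the whole reference vector.

A mechanism is *$(\Delta,\eta)$-incentive compatible* if, for every belief of spread at most $\Delta$, every optimal strategy satisfies the following.

- **(R1)** It answers A if $p_i>\frac12+\xi$, and B if $p_i<\frac12-\xi$.
- **(R2)** If the belief is independent, it copies when $\Omega_i>\tau$ and retains when $\Omega_i<\tau$.
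- **(R3)** It copies when $\Omega_i>\tau e^{\eta}$ and retains when $\Omega_i<\tau e^{-\eta}$.

The last two conditions apply to mismatched questions at reference vectors of positive probability. For independent beliefs, (R1) and (R2) are the behavior that Shah and Zhou require.

The *free lunch* of a mechanism is

$$\varepsilon(f)=\max\big\{f(x):x\in\{-M,-R,+C,-C\}^G,\ x\ne(+C,\dots,+C)\big\}.$$

The no-free-lunch axiom is the statement $\varepsilon(f)=0$.

Finally, define $K\in[0,\infty)$ by

$$\tanh\frac{K\Delta}{4}\,\tanh\frac{\Delta}{4}=\tanh\frac{\eta}{4}.\tag{2}$$

When $\eta\ll\Delta\ll1$, we have $K\approx4\eta/\Delta^2$. Unless stated otherwise, constants depend only on $T,\xi,\Delta,\eta$.

## 3. Known accuracy: The multiplicative mechanism

For independent beliefs, Shah and Zhou (2016) pay $\kappa\prod_i\alpha(x_i)$. Their score $\alpha$ vanishes on wrong answers and satisfies $\alpha(+R)=\tau\,\alpha(+C)$. The free lunch is zero.

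Suppose for simplicity that $N=G$. Under this rule the worker compares $\tau$ with her odds that the reference is right on question $i$, *conditioned on all her other final answers being right*. Independence makes the conditioning harmless. Without independence, retaining on other questions leads her to condition on the reference having erred there, and so to trust it too little on question $i$.

## 4. Unknown accuracy: Lunch has to be served

### 4.1. Impossibility of no-free-lunch

No other mechanism satisfying the axiom avoids this effect.

**Theorem 1.** *Let $N\ge G\ge1$. If a $(\Delta,\eta)$-incentive compatible mechanism has $\varepsilon(f)=0$, then*

$$(G-1)\log\frac{1}{1-T+Te^{-\Delta}}\le K\Delta .$$

With $\eta=0$, two gold standard questions already give impossibility, for every $\Delta>0$ and every margin $\xi$. As $G$ grows, the necessary tolerance approaches the entire range $\Delta$.

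### 4.2. Relaxing the axiom: A lower bound

We next ask how small the free lunch can be. The question needs a scale, since we want to exclude mechanisms that pay almost nothing for self-correction.

**Definition 2.** A mechanism has *correction reward* $\sigma>0$ if changing any one evaluation from $-R$ to $+C$ never lowers the payment, and raises it by at least $\sigma$ when all the other evaluations lie in $\{+M,+R\}$.

In words, fixing a mistake never hurts, and fixing one's only mistake earns at least $\sigma$.

**Theorem 2.** *There are constants $c>0$ and $G_0$ such that, for all $N\ge G\ge G_0$, every $(\Delta,\eta)$-incentive compatible mechanism with correction reward $\sigma$ satisfies*

$$\varepsilon(f)\ge c\,\sigma\,G^{1-K}.$$

Theorems 1 and 2 use the requirements only for one-coin beliefs with two fixed accuracies. These may have odds $\rho$ and $e^\Delta\rho$ for any

$$\rho>\tau e^{\Delta}\,\frac{1+2\xi}{1-2\xi}.\tag{3}$$

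### 4.3. A mechanism that meets the bound

The mechanism below multiplies per-question scores, but averages over how severely mistakes are punished.

> **Algorithm 1: Power-law mechanism for self-correction**
>
> - Set $\beta=\xi e^{-\Delta}/(K+1)$. Define losses
> $$\ell(+M)=\ell(+R)=0,\qquad \ell(-M)=\ell(-R)=1,$$
> $$\ell(+C)=1-\beta+\beta T,\qquad \ell(-C)=\beta T.$$
> - Let $t\in[0,1]$ have distribution $\Pr(t\le z)=z^K$. Pay
> $$f(x)=\kappa\;\mathbb E_t\left[\frac{\prod_{i=1}^G\big(1-t\,\ell(x_i)\big)-(1-t)^G}{t}\right],$$
> where $\kappa>0$ makes the largest payment equal to $\mu$.
> - If $K=0$, take $t=0$ and read the bracket as its limit $\sum_i(1-\ell(x_i))$.

**Theorem 3.** *For all $N\ge G\ge2$, Algorithm 1 is $(\Delta,\eta)$-incentive compatible. It has correction reward $\sigma=\kappa\beta(1-T)$, and*

$$\varepsilon(f)\le\frac{\Gamma(K+1)}{\beta(1-T)}\cdot\frac{\sigma\,G}{\big(\beta T(G-1)\big)^{K}}=O(\sigma G^{1-K}).$$

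*If $K>1$, then $\kappa\ge\mu(K-1)/K$.*

Thus the least ratio $\varepsilon/\sigma$ is $\Theta(G^{1-K})$, uniformly in $N$. Solving (2) at $K=1$ gives a sharp transition.

**Corollary 1.** *As $G\to\infty$, there are $(\Delta,\eta)$-incentive compatible mechanisms with correction reward $\Omega(\mu)$ and free lunch $o(\mu)$ if and only if $\eta>2\log\cosh(\Delta/2)$.*

### 4.4. One mismatch is enough

The proof of Theorem 2 considers a worker who disagrees with the reference everywhere. An obstruction also appears with a single disagreement. It concerns a worker who obtains the reference in advance, perhaps by running the same classifier, and submits it as her own work.

**Theorem 4.** *Let $N\ge G\ge1$, and let $f$ be $(\Delta,\eta)$-incentive compatible with correction reward $\sigma$. Suppose the reference is right on each question independently with probability $r\in(\frac12+\xi,1)$. Then submitting the reference earns, in expectation, at least*

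$$\frac re\,(e^{\Delta}G)^{-K}\,\sigma .$$

*For this conclusion, Definition 2 is needed only when the other evaluations all lie in $\{\pm M\}$.*

Shah and Zhou's mechanism pays this worker at most $\mu r^G$. Exponential decay relative to the correction reward is therefore impossible for every $\eta<\Delta$.

## 5. Numerical illustration

Take $T=3/4$ and $e^\Delta=9/4$, which is the spread between accuracies of 80% and 90%. The table evaluates (2).

| $K$ | Confidences left free by (R3) | Optimal order of $\varepsilon/\sigma$ |
|---|---|---|
| 0 | 0.750 only | $G$ |
| 1 | 0.719 to 0.779 | $1$ |
| 2 | 0.688 to 0.803 | $1/G$ |
| 3 | 0.660 to 0.823 | $1/G^2$ |

When $K=2$, Algorithm 1 is simple to describe for a worker who copies nothing. If she makes $m$ mistakes on the gold standard, she receives $\mu\,\frac{G-m}{G(m+1)}$.

## 6. Discussions

Doubt about the reference limits how quickly the reward for a correction can fall as other mistakes accumulate. For mechanisms with a correction reward, this limit is a power law, and (2) gives its exponent.

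Several questions remain open. We have not optimized the constants, and we do not claim that Theorem 4 is tight. We also have not determined the best exponent when (R2) is dropped, or when a successful correction may sometimes lower the payment.

## A. Discussion on modeling assumptions

- **Bayesian workers.** We compute all expectations from a joint distribution. Shah and Zhou also admit partially rational workers, and they value a matched answer at its prior probability of being right. Theorem 3 is not claimed under those conventions. The proofs of Theorems 1 and 2 need payment comparisons only after every question has mismatched, where the conventions agree.
- **Informative references.** Shah and Zhou assume that a disagreement never raises the worker's confidence in her answer. In every state of every belief in our lower bounds, this holds. Theorem 3 does not need it.
- **What is uncertain.** The state $\omega$ concerns the reference alone. The correct answers remain independent a priori, so all dependence among them comes from the second stage.

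## B. Proofs

Write $D=e^\Delta$, $\Lambda=D^K$ and $\pi(\lambda)=\lambda/(1+\lambda)$. For $L>0$, define

$$h(L)=\left(\frac{1+\sqrt{LD}}{\sqrt L+\sqrt D}\right)^2 .$$

Direct calculation gives

$$\frac{\sqrt{h(L)}-1}{\sqrt{h(L)}+1}=\frac{\sqrt L-1}{\sqrt L+1}\cdot\frac{\sqrt D-1}{\sqrt D+1}.$$

Hence $h$ is strictly increasing. Since $\frac{\sqrt z-1}{\sqrt z+1}=\tanh(\frac14\log z)$, equation (2) says that

$$h(\Lambda)=e^{\eta},\qquad h(1/\Lambda)=e^{-\eta}.\tag{4}$$

### B.1. Necessary conditions for incentive compatibility

Let $f$ be $(\Delta,\eta)$-incentive compatible. For $y\in\mathcal E^N$, let $g(y)=\mathbb E_J f(y_J)$. When discussing question $i$ we write its coordinate first, and for $y\in\mathcal E^{N-1}$ we set

$$a_i(y)=g(+C,y)-g(-R,y).$$

**Test beliefs.** Fix $\rho$ satisfying (3). Consider one-coin beliefs in which the reference's accuracy has odds $\rho$ in state 0 and $D\rho$ in state 1, and every $p_j>\frac12+\xi$. We use three facts about them.

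- By (R1), every optimal strategy answers A everywhere. Replacing its plan at one reference vector by any conditionally optimal plan preserves optimality. So every conditionally optimal plan obeys (R2) and (R3).
- On a mismatched question, the odds that the reference is right are $\lambda_j=\rho(1-p_j)/p_j$ in state 0 and $D\lambda_j$ in state 1. By (3), each $\lambda_j$ can be given any value in $(0,\tau D]$.
- Every reference vector has positive probability in both states. By choosing the prior, we can obtain any posterior on the states at a given vector.

**Lemma 1.** *For all $i$ and $y\in\mathcal E^{N-1}$, we have $g(+R,y)-g(-C,y)=\tau\,a_i(y)$.*

*Proof.* Call the left side $b_i(y)$. Take a test belief concentrated on state 0. Choose the reference vector that matches exactly on those $j\ne i$ with $y_j\in\{\pm M\}$.

Let $u_j$ be the posterior probability that the reference is right on $j$. The vector $(u_j)_{j\neq i}$ can range over an open box on which $u_j<T$ whenever $y_j\in\{\pm R\}$ and $u_j>T$ whenever $y_j\in\{\pm C\}$. On this box, (R2) fixes the worker's actions on all $j\ne i$. Let $Y$ be the resulting random evaluations.

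Copying rather than retaining on $i$ gains $u_i\,\mathbb Ea_i(Y)-(1-u_i)\,\mathbb Eb_i(Y)$. By (R2), this changes sign at $u_i=T$, so $\mathbb Eb_i(Y)=\tau\,\mathbb Ea_i(Y)$. Both sides are polynomials in $(u_j)_{j\ne i}$ that agree on an open box. They therefore agree at the point of $\{0,1\}^{N-1}$ where $Y=y$ surely. ∎

By Lemma 1, in any given state and for any actions on the other questions, the gain from copying on $i$ is

$$\frac{u_i-T}{1-T}\;\mathbb Ea_i(Y)=(1-u_i)(\lambda_i-\tau)\;\mathbb Ea_i(Y),\qquad u_i=\pi(\lambda_i).\tag{5}$$

We call $\mathbb Ea_i(Y)$ the *stake* on question $i$. Two cases receive their own notation.

- $S_i(\lambda)$ is the stake when every other question $j$ is mismatched, the reference is right on it independently with odds $\lambda_j$, and she copies exactly when $\lambda_j>\tau$. By Lemma 1 applied to $j$, her action at $\lambda_j=\tau$ does not affect this value.
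- For a scalar $\lambda$, $S_i^M(\lambda)$ is the stake when every other question is matched and is right independently with odds $\lambda$.

The next lemma limits how fast stakes can change.

**Lemma 2.**

*(a) Suppose $a_j\ge0$ on $\{\pm R,\pm C\}^{N-1}$ for every $j$. Suppose each coordinate of $\lambda$ lies in $(0,\tau/D]\cup[\tau,\tau D]$. Then $S_i(\lambda)$ and $S_i(D\lambda)$ are positive, and their ratio lies in $[1/\Lambda,\Lambda]$.*

*(b) The same conclusion holds for $S_i^M(\lambda)$ and $S_i^M(D\lambda)$ whenever $\lambda>\frac{1+2\xi}{1-2\xi}$, with no assumption on the $a_j$.*

*Proof.* (a) Take a test belief and let every question mismatch. Give the questions $j\ne i$ state-0 odds $\lambda_j$, and give question $i$ state-0 odds $\zeta\in(0,\tau)$.

For each $j\ne i$, the odds in the two states lie weakly on the same side of $\tau$. By (5) and $a_j\ge0$, the corresponding action on $j$ is weakly best in both states, whatever else she does. Fix these actions. Any best action on $i$ then completes an optimal plan. The stakes on $i$ in the two states are $S_0=S_i(\lambda)$ and $S_1=S_i(D\lambda)$.

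Suppose one of these stakes were nonpositive. Concentrate the belief on that state and take $\zeta<\tau/D$. Copying on $i$ would then be optimal, contradicting (R2). So both stakes are positive. Put $L=S_0/S_1$.

Let $x$ be the ratio of the posterior probability of $\{\omega=1,\theta_i=A\}$ to that of $\{\omega=0,\theta_i=A\}$. For any $\zeta$, a suitable prior gives any $x>0$. The posterior odds on question $i$ are

$$\Omega_i=\zeta\,\frac{1+xD}{1+x}.$$

By (5), the gain from copying is a positive multiple of $L(\zeta-\tau)+x(D\zeta-\tau)$. Choose

$$x=\sqrt{L/D},\qquad \zeta=\tau\,\frac{L+x}{L+xD}.$$

The gain is then zero, and substitution gives $\Omega_i=\tau h(L)$. Both actions on $i$ occur in optimal plans, so (R3) forces $e^{-\eta}\le h(L)\le e^\eta$. The claim follows from (4).

(b) Keep question $i$ as above. On each other question, let $p_j=\pi(\lambda)$, and let the reference's accuracy have odds $1$ in state 0 and $D$ in state 1. This belief has spread at most $\Delta$, and (R1) again makes her answer A everywhere. When only question $i$ mismatches, she has no other decision to make, and the two stakes are $S_i^M(\lambda)$ and $S_i^M(D\lambda)$. The rest of the argument is unchanged. ∎

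### B.2. Proof of Theorem 1: The axiom fails

Let $H=f(+C,\dots,+C)$. On $\{\pm R,\pm C\}^G$ define $f^*(x)=H\prod_j\alpha(x_j)$, where

$$\alpha(+C)=1,\qquad\alpha(+R)=\tau,\qquad\alpha(-R)=\alpha(-C)=0.$$

Let $g^*$ be its average over gold standard sets.

Since $\varepsilon(f)=0$, the functions $g$ and $g^*$ agree on $\{-R,\pm C\}^N$. Both satisfy the identity of Lemma 1, which expresses the value at a coordinate $+R$ through the values at $-R$, $+C$ and $-C$. By induction on the number of coordinates equal to $+R$, they agree on $\{\pm R,\pm C\}^N$.

Thus the sign assumption of Lemma 2(a) holds. Moreover, for a scalar $\lambda\le\tau$,

$$S_i(\lambda\mathbf 1)=\frac GN\,H\left(\frac{\tau}{1+\lambda}\right)^{G-1}.$$

Applying Lemma 2(a) at $(\tau/D)\mathbf 1$ gives $H>0$ and

$$\Lambda\ge\left(\frac{1+\tau}{1+\tau/D}\right)^{G-1}=\left(\frac1{1-T+T/D}\right)^{G-1}.$$

Taking logarithms completes the proof. ∎

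### B.3. Proof of Theorem 2: The free lunch is polynomial

We first show that stakes remain large near the threshold, so that some worker has a high expected pay. We then exhibit a worker who could imitate her but is required to copy everything.

Assume $G\ge2$. Definition 2 gives $a_j\ge0$, so Lemma 2(a) applies. Put

$$\lambda_-=\tau e^{(\eta-\Delta)/2},\qquad\lambda_+=\tau D.$$

Then $\lambda_-<\tau<\lambda_+$ and $D\lambda_->\tau e^\eta$.

**Step 1: Stakes near the threshold.** Let $\lambda\in\{\lambda_-,\tau,\lambda_+\}^{N-1}$. For every $k\ge1$, each coordinate of $D^{-k}\lambda$ either equals $\tau$ or is at most $\tau/D$. Applying Lemma 2(a) for $k=1,\dots,m$ gives

$$S_i(\lambda)\ge\Lambda^{-m}S_i(D^{-m}\lambda).$$

Take the least $m$ with $\tau D^{1-m}\le1/G$. Then $D^m\le\tau D^2G$, so $\Lambda^{-m}\ge(\tau D^2G)^{-K}$.

At the odds $D^{-m}\lambda$, every other answer is retained, and each evaluates to $+R$ with probability at least $(1+1/G)^{-1}$. Question $i$ is in the gold standard with probability $G/N$. Definition 2 therefore gives

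$$S_i(D^{-m}\lambda)\ge\frac GN\,\sigma\,(1+1/G)^{-(G-1)}\ge\frac GN\cdot\frac\sigma e .$$

Consequently,

$$S_i(\lambda)\ge\frac GN\cdot\frac{\sigma}{e}\,(\tau D^2G)^{-K}.\tag{6}$$

**Step 2: A well-paid worker.** For a vector $\lambda$ of $N$ odds, let $V(\lambda)$ be the expected pay when all questions mismatch, the reference is right independently with these odds, and she copies exactly when $\lambda_j>\tau$. Choose $\gamma\in(0,1)$ with

$$\gamma\,\pi(\lambda_+)+(1-\gamma)\,\pi(\lambda_-)=T.$$

Suppose $\lambda_i=\tau$. Replace it by $\lambda_+$ with probability $\gamma$, and by $\lambda_-$ otherwise. If she retained on $i$ in both cases, her average pay would be unchanged, since it is affine in $\pi(\lambda_i)$. She copies in the first case, so by (5) the average of $V$ rises by

$$\gamma\,\frac{\pi(\lambda_+)-T}{1-T}\;S_i\big((\lambda_j)_{j\ne i}\big).$$

At least one of the two replacements raises $V$ by this much.

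Start from $V(\tau\mathbf 1)\ge0$ and make such a replacement for $i=1,\dots,N$. The bound (6) applies at every step. We obtain $\lambda^*\in\{\lambda_-,\lambda_+\}^N$ and a constant $c_1>0$ with

$$V(\lambda^*)\ge c_1\,\sigma\,G^{1-K}.\tag{7}$$

**Step 3: A worker who must copy everything.** Fix a constant $\nu\in(0,1)$ with $(1-\nu)\,\pi(D\lambda_-)>\pi(\tau e^\eta)$. Take a test belief and let all questions mismatch. Let the odds be $\lambda^*$ in state 0 and $D\lambda^*$ in state 1, and let state 0 have posterior probability $\nu$.

Every $\Omega_j$ exceeds $\tau e^\eta$, so by (R3) copying everything is optimal. She could instead follow the plan that defines $V(\lambda^*)$. Since payments are nonnegative, that plan earns at least $\nu V(\lambda^*)$.

Write $\varepsilon=\varepsilon(f)$, $H=f(+C,\dots,+C)$ and $v_1=\pi(\tau D^2)$. Copying everything pays at most $\varepsilon$ unless all $G$ gold standard answers are right. In either state, that event has probability at most $v_1^G$. Therefore

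$$\nu\,V(\lambda^*)\le\varepsilon+Hv_1^{G}.\tag{8}$$

**Step 4: The exempt outcome.** It remains to bound $H$, which the definition of $\varepsilon$ does not cover. Let $v_0=\pi(\tau D)<v_1$. At the odds $\tau D\mathbf 1$ and $\tau D^2\mathbf 1$, all other answers are copied. Every payment entering the stake is then either $H$ or at most $\varepsilon$, and so

$$\frac NG\,S_i(\tau D^2\mathbf 1)\ge Hv_1^{G-1}-\varepsilon,\qquad \frac NG\,S_i(\tau D\mathbf 1)\le Hv_0^{G-1}+\varepsilon .$$

By Lemma 2(a),

$$Hv_1^{G-1}-\varepsilon\le\Lambda\,(Hv_0^{G-1}+\varepsilon).$$

Choose $G_0\ge 2$ with $\Lambda(v_0/v_1)^{G_0-1}\le\frac12$. For $G\ge G_0$, we get $Hv_1^{G-1}\le2(\Lambda+1)\varepsilon$. Combining this with (7) and (8) yields

$$\varepsilon\ge\frac{\nu c_1}{2\Lambda+3}\,\sigma\,G^{1-K}.\qquad∎$$

### B.4. Proof of Theorem 3: The power law works

For $z\in[0,1]^{G-1}$, define

$$W(z)=\mathbb E_t\prod_j(1-tz_j)>0.$$

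The payment of Algorithm 1 is affine in each loss separately. Its slope in one loss is $-\kappa W(z)$, where $z$ lists the other losses. It vanishes when all losses equal 1, so it is nonnegative. When the evaluations are independent, its expectation is obtained by substituting the expected losses.

**Lemma 3.** *If $z,z'\in[0,1]^{G-1}$, $b\ge1$ and $z_j\le bz_j'$ for all $j$, then $W(z)\ge b^{-K}W(z')$.*

*Proof.* The event $t\le1/b$ has probability $b^{-K}$. On it, $1-tz_j\ge1-btz_j'\ge0$. Conditioned on it, $bt$ has the original law of $t$. Restricting the expectation to this event proves the claim. ∎

The next lemma follows from Cohen and Fausti (2023, Theorem 2.6). We include a direct proof.

**Lemma 4.** *Let $X$ and $Z$ be positive random variables on a finite space, with $\max X\le D\min X$ and $\max Z\le\Lambda\min Z$. Then*

$$e^{-\eta}\le\frac{\mathbb E[XZ]}{\mathbb EX\;\mathbb EZ}\le e^{\eta}.$$

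*Proof.* After rescaling, write $X=1+(D-1)X'$ and $Z=1+(\Lambda-1)Z'$, where $X',Z'\in[0,1]$ have means $v,w$. The calculation is symmetric in the two variables, so assume $v\le w$. Then $\operatorname{Cov}(X',Z')\le v(1-w)$, and

$$\frac{\operatorname{Cov}(X,Z)}{\mathbb EX\,\mathbb EZ}\le\frac{(D-1)(\Lambda-1)\,v(1-w)}{(1-v+Dv)(1-w+\Lambda w)}.$$

The right side is nondecreasing in $v$, so we may set $v=w$. By the Cauchy–Schwarz inequality, the denominator is then at least $w(1-w)(\sqrt D+\sqrt\Lambda)^2$. The right side is therefore at most

$$\frac{(D-1)(\Lambda-1)}{(\sqrt D+\sqrt\Lambda)^2}=h(\Lambda)-1=e^\eta-1.$$

This proves the upper bound. For the lower bound, apply the upper bound to $X$ and $1/Z$ under the measure reweighted by $Z$. ∎

**Second stage.** Fix any first-stage answers, a reference vector $s$ of positive probability, a mismatched question $i$, and any actions on the other questions. Consider only states of positive posterior probability, and let $u_j(\omega)=\Pr(\theta_j=s_j\mid\omega,s_j)$.

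Given $\omega$ and $s$, the evaluations are independent. The expected loss on question $j$ is

$$\begin{cases}1-u_j&\text{if matched,}\\ u_j&\text{if retained,}\\ (1-\beta)u_j+\beta T&\text{if copied.}\end{cases}\tag{9}$$

By (1), both $u_j$ and $1-u_j$ vary across states by a factor of at most $D$. Hence so does each quantity in (9).

Fix a gold standard set $J\ni i$, and let $Z(\omega)$ be $W$ evaluated at the expected losses on $J\setminus\{i\}$. By Lemma 3, $Z$ varies by a factor of at most $\Lambda$. Given $J$, the gain from copying on $i$ is

$$\kappa\beta\;\mathbb E\big[(u_i(\omega)-T)\,Z(\omega)\mid s\big].\tag{10}$$

If $u_i\in\{0,1\}$ in one state, then by (1) it takes that value in all states, and (10) has the required sign. Otherwise (10) has the sign of $\widetilde\Omega-\tau$, where

$$\widetilde\Omega=\frac{\mathbb E[u_iZ\mid s]}{\mathbb E[(1-u_i)Z\mid s]}.$$

Apply Lemma 4 to $X=u_i/(1-u_i)$ and $Z$, under the posterior reweighted by $1-u_i$. Under this measure $\mathbb EX=\Omega_i$ and $\mathbb E[XZ]/\mathbb EZ=\widetilde\Omega$. Hence $e^{-\eta}\le\widetilde\Omega/\Omega_i\le e^\eta$. For an independent belief, $\widetilde\Omega=\Omega_i$.

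Thus the action prescribed by (R2) or (R3) is strictly better for every $J\ni i$. Sets $J\not\ni i$ contribute no difference. This proves (R2) and (R3).

Equation (10) also shows that an optimal plan copies a question $j$ only if $u_j\ge T$ in some state. In that case $u_j\ge T/D$ in every state. So under an optimal plan, the expected loss on each mismatched question $j$ lies in

$$\big[(1-\beta)\,u_j(\omega),\ (1-\beta+\beta D)\,u_j(\omega)\big].\tag{11}$$

**First stage.** Suppose $p_i>\frac12+\xi$ and an optimal strategy answers B on question $i$. Define a new strategy that answers A on $i$ and never copies there. On all other questions it acts as the old strategy does, as a function of the reference vector.

Condition on a set $J\ni i$, on $\omega$, and on $(s_j)_{j\ne i}$. The pair $(\theta_i,s_i)$ still has law $P_{i,\omega}$. The actions on other questions may depend on $s_i$, so $W$ may take two values according to $s_i$. By (11) and Lemma 3, the values that occur with positive probability lie in some interval $[w,b^Kw]$, where $w>0$ and

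$$b=1+\frac{\beta D}{1-\beta}.$$

The old loss on $i$ is at least $(1-\beta)\mathbf 1\{\theta_i=A\}$. The new loss is $\mathbf 1\{\theta_i=B\}$. The new strategy therefore gains at least

$$\kappa w\,\big[(1-\beta)p_i-b^K(1-p_i)\big].$$

Since $\beta<\frac12$, we have $\frac1{1-\beta}\le b\le1+\frac{2\xi}{K+1}$. Hence

$$\frac{b^K}{1-\beta}\le b^{K+1}\le e^{2\xi}<\frac{1+2\xi}{1-2\xi}.$$

As $p_i>\frac12+\xi$, the gain is positive. Sets $J\not\ni i$ contribute no difference, so this contradicts optimality. The case $p_i<\frac12-\xi$ is symmetric, which proves (R1).

**Payments.** Changing an evaluation from $-R$ to $+C$ lowers its loss by $\beta(1-T)$. The payment rises by $\kappa\beta(1-T)W(z)>0$. Since $W(0)=1$, the correction reward is $\sigma=\kappa\beta(1-T)$.

On the outcomes defining $\varepsilon(f)$, every loss is at least $\beta T$. Raise the losses to 1 one at a time. This takes the payment to zero in $G$ steps, each of size at most $\kappa W(\beta T\mathbf 1)$. Therefore

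$$\varepsilon(f)\le\kappa G\;\mathbb E_t\,e^{-\beta T(G-1)t}\le\kappa G\;\frac{\Gamma(K+1)}{(\beta T(G-1))^{K}}.$$

For $K>0$, the last step extends the integral against $Kt^{K-1}dt$ to $(0,\infty)$. For $K=0$ it is an equality.

Finally, if $K>1$, then $\mu\le\kappa\,\mathbb E[1/t]=\kappa K/(K-1)$. ∎

### B.5. Proof of Corollary 1: The transition

By (4), $K>1$ if and only if $e^\eta>h(D)=\cosh^2(\Delta/2)$. In that case Theorem 3 gives $\sigma=\Omega(\mu)$ and $\varepsilon=O(\mu G^{1-K})=o(\mu)$. If $K\le1$, Theorem 2 gives $\varepsilon\ge c\sigma$ for all large $G$. ∎

### B.6. Proof of Theorem 4: Submitting the reference pays

Let $\lambda=r/(1-r)$, which exceeds $\frac{1+2\xi}{1-2\xi}$. Let $Y\in\{\pm M\}^{G-1}$ have independent coordinates, each equal to $+M$ with probability $r$. Question 1 comes first in every gold standard set that contains it, so

$$\mathbb Ef(+C,Y)-\mathbb Ef(-R,Y)=\frac NG\,S_1^M(\lambda).$$

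Take the least $m\ge0$ with $D^m\lambda\ge G$. Then $D^m\le DG$. At odds $D^m\lambda$, the other $G-1$ gold standard evaluations all equal $+M$ with probability at least $1/e$. Lemma 2(b) and Definition 2 give

$$\frac NG\,S_1^M(\lambda)\ge\Lambda^{-m}\,\frac NG\,S_1^M(D^m\lambda)\ge\frac\sigma e\,(DG)^{-K}.$$

Since $f\ge0$, the same lower bound holds for $\mathbb Ef(+C,Y)$.

Now consider the independent belief in which the reference surely says A everywhere, $p_1=1$, and $p_j=r$ for $j\ne1$. By (R1), answering A everywhere is optimal. In particular, it pays at least as much as answering B on question 1 and then copying. Gold standard sets without question 1 cancel in this comparison, so

$$\mathbb Ef(+M,Y)\ge\mathbb Ef(+C,Y).$$

A worker who submits the reference earns $r\,\mathbb Ef(+M,Y)+(1-r)\,\mathbb Ef(-M,Y)$, which is at least $\frac re(DG)^{-K}\sigma$. ∎
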